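# Residuals-Based Contextual Optimization Retrained on Its Own Decisions: Near-Optimal Regret for Linear-Quadratic Models of Rank at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** When uncertainty depends on decisions, a deployed estimate-then-optimize method produces its own training data. We study this loop for the residuals-based sample average approximation with least squares. We assume a linear response, i.i.d. bounded covariates, sub-Gaussian errors, a quadratic cost, and interior optimal decisions. No fixed fitted policy then identifies the effect of the decisions, and the standard remedy is to keep experimenting. We show that this is unnecessary if every decision direction responds to the forecast and the marginal cost of the uncertainty spans at least two dimensions as the covariates vary. Suppose a compact set of such models contains the truth in its interior, and a random decision is made only during initialization and when the fit leaves this set. Then almost surely only finitely many random decisions are made, and the regret is at most $T^{1/2+o(1)}$, almost surely and in expectation. The exponent is optimal for Gaussian errors, and learning can stall in rank one. The result covers generic linear-demand pricing with at least two products and one nonconstant covariate. It extends to Wasserstein robust versions with a linear robust penalty and radius of order $t^{-1/2}$ up to logarithms.

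## 1. Introduction

A retailer's demand depends on observable conditions and on the prices it sets. A utility's load depends on the weather and on its tariffs. Such problems are decision-dependent contextual stochastic programs:

$$\min_{z\in\mathcal Z}\ \mathbb E\,[\,c(x,z,Y)\mid X=x,\ Z=z\,].\tag{DD-CSP}$$

Zhu, Yu, and Bayraksan [18] approximate (DD-CSP) by regressing $Y$ on $(X,Z)$ and adding the residuals to the prediction. They optimize against the resulting distribution (ER-DD-SAA) or against a Wasserstein ball around it (ER-D³RO). Their guarantees allow dependent data, but assume that the regression becomes accurate at every feasible decision.

Once the method is deployed, the recorded decisions are its own earlier solutions, and this assumption is in doubt. With a linear regression and a quadratic cost, every fitted policy is linear in the covariates. Under any one such policy, decisions and covariates are exactly collinear. A wrong model can therefore recommend decisions at which it predicts perfectly, and never be contradicted.

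This paper shows that the loop nevertheless learns at the optimal polynomial rate under a rank condition. Refitting moves the policy by a random step whose size is governed by its distance from the average past policy. Learning stalls only if this random walk settles at that average. A walk on a line can do so. A walk whose steps span a plane does not stay there long.

### 1.1. Related Work

The residuals-based framework is analyzed in [7, 8] and extended to decision dependence in [18]. These papers take the accuracy of the regression as a hypothesis.

Lai and Robbins [11] showed that iterated least squares can converge to a wrong decision. Den Boer and Zwart [6] showed that myopic pricing fails with positive probability; see also [10]. For linear demand, $\sqrt T$ is the best possible order of regret [9]. Policies with guarantees for several products [5, 9] or with covariates [2, 17] enforce price dispersion that grows with the horizon.

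Guarantees without exploration are known when the data are informative under each fixed greedy policy, as with diverse contexts [3]; see [4] for a semiparametric pricing result under feature diversity. Closest to our work, Qiang and Bayati [15] obtain logarithmic regret for greedy pricing of one product with covariates, assuming that mean demand at an incumbent price is known. They observe that estimation noise can act as experimentation. For finite reward classes, Slivkins, Xu, and Zuo [16] show that the greedy rule can fail exactly when a self-confirming suboptimal model exists. Our setting has no known incumbent demand and a continuum of self-confirming models. To our knowledge, no near-optimal guarantee without continued exploration was available for it.

Our proof borrows two ideas from random walks. One is the use of powers of a norm as Lyapunov functions [12]. The other is to compare the trace of the step covariance with twice its top eigenvalue after a change of coordinates [14].

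### 1.2. Contributions

All upper bounds concern the linear-quadratic setting of Section 2.

First, we prove a finite sample excitation guarantee (Theorem 3.6). Suppose the design at time $t$ is bounded away from singularity, and the fit stays in a compact set of regular models for all but $\log^3t$ periods of $[t,4t]$. Except on an event of probability $t^{-2}$, the smallest eigenvalue of the design matrix then reaches $t^{1/2-o(1)}$, whatever the earlier decisions were.

Second, we deduce consistency and regret at most $T^{1/2+o(1)}$ when the truth is interior to that set (Theorem 3.7). This holds with a randomized fallback that is used finitely often. After a randomized warm start whose length does not depend on $T$, it holds with high probability without any fallback being used.

Third, we verify that the exponent is optimal for Gaussian errors, specialize the results to pricing, and show by example that the excitation guarantee fails in rank one.

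## 2. Problem Formulation

### 2.1. Preliminaries and Setting

At step $t$ the decision maker sees $x_t\in\mathbb R^{d_x}$, chooses $z_t$ in a compact set $\mathcal Z\subset\mathbb R^{d_z}$, and observes

$$y_t=A^*x_t+B^*z_t+\epsilon_t=\theta^*w_t+\epsilon_t\in\mathbb R^{d_y},$$

where $\theta=(A,B)$ and $w$ stacks $x$ and $z$. Let $\mathcal F_t$ be the history through step $t$.

**Assumption 2.1.** The $x_t$ are i.i.d. with compact support $\mathcal X$, first coordinate $1$, and $\mathbb E\,x_tx_t^\top\succ0$. The $\epsilon_t$ are i.i.d., centered, and sub-Gaussian, with covariance $\Sigma\succ0$. The vector $x_{t+1}$ is independent of $\mathcal F_t$, and $\epsilon_{t+1}$ is independent of $(\mathcal F_t,x_{t+1},z_{t+1})$.

The cost $c$ is a quadratic form in $(x,z,y)$; linear terms enter through the first coordinate of $x$. In terms of its second derivatives, put

$$H(\theta)=c_{zz}+c_{zy}B+B^\top c_{yz}+B^\top c_{yy}B,\qquad L(\theta)=c_{zy}+B^\top c_{yy}.$$

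If $H(\theta)\succ0$, then $z\mapsto c(x,z,\theta w)$ has a unique minimizer $\Gamma(\theta)x$. Define the matrix $\Lambda(\theta)$ by

$$\Lambda(\theta)x=\nabla_yc\big(x,\ \Gamma(\theta)x,\ (A+B\Gamma(\theta))x\big).$$

This is the marginal cost of the uncertainty at the optimal decision. Differentiating the optimality condition $\nabla_zc+B^\top\nabla_yc=0$ in the direction $\dot\theta=(\dot A,\dot B)$ gives

$$\partial\Gamma[\dot\theta]=-H^{-1}\big(\dot B^\top\Lambda+L(\dot A+\dot B\Gamma)\big).\tag{2.1}$$

Call $\theta$ **regular** if

$$H(\theta)\succ0,\qquad \operatorname{rank}L(\theta)=d_z,\qquad \operatorname{rank}\Lambda(\theta)\ge2.$$

The second condition says that every decision direction responds to the forecast. Regular parameters form an open set.

**Assumption 2.2.** $\Theta$ is a compact set of regular parameters, and $\Gamma(\theta)x\in\mathcal Z$ for all $\theta\in\Theta$ and $x\in\mathcal X$.

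For regular $\theta^*$, the cumulative excess expected cost over the policy $\Gamma(\theta^*)$ is

$$\mathrm{Reg}_T=\tfrac12\sum_{t\le T}\big(z_t-\Gamma(\theta^*)x_t\big)^\top H(\theta^*)\big(z_t-\Gamma(\theta^*)x_t\big).$$

*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Through Section 3.2, the constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the laws of $x_t$ and $\epsilon_t$, on $c$, $\mathcal Z$, and $\Theta$, and on $v_0$ and $(\zeta_t)$ below. The symbols $O(\cdot)$ and $o(\cdot)$, and the phrase "for large $t$," may also depend on the exponents $\eta$ and $\alpha$.

### 2.2. Formulation

Let $V_t=\sum_{s\le t}w_sw_s^\top$, and let $\hat\theta_t$ be the least squares estimate. The ER-DD-SAA decision solves

$$\min_{z\in\mathcal Z}\ \frac1t\sum_{s\le t}c\big(x,z,\hat\theta_tw+y_s-\hat\theta_tw_s\big).$$

The residuals sum to zero, so this objective is $c(x,z,\hat\theta_tw)$ plus a constant. Its minimizer is $\Gamma(\hat\theta_t)x$ when $\hat\theta_t\in\Theta$.

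For ER-D³RO, take $c_{yy}=0$, support $\mathbb R^{d_y}$, and radius $\xi_t$. The worst-case cost is then $c(x,z,\hat\theta_tw)+\xi_t\|\nabla_yc\|_*$, where $\|\cdot\|_*$ is dual to the transport norm [13]. We say that the *penalty is linear* if some $\varphi$ in the unit ball of the transport norm satisfies

$$\|\Lambda(\theta)x\|_*=\varphi^\top\Lambda(\theta)x\qquad(\theta\in\Theta,\ x\in\mathcal X).$$

In that case put $\zeta_t=\xi_t\varphi e_1^\top$, a shift of the intercept. The robust objective is at least $c(x,z,(\hat\theta_t+\zeta_t)w)$. If $\hat\theta_t+\zeta_t\in\Theta$, equality holds at $z=\Gamma(\hat\theta_t+\zeta_t)x$, which is therefore the robust decision.

Both methods are instances of the following scheme.

**Algorithm 2.3 (Retraining).** Fix $t_0\ge0$, $v_0>0$, and deterministic matrices $\zeta_t\to0$ with $\|\zeta_{t+1}-\zeta_t\|\le t^{-3/2+o(1)}$. Put $\tilde\theta_t=\hat\theta_t+\zeta_t$.

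- Period $t$ is *nominal* if $t\ge t_0$, $V_t\succeq v_0I$, and $\tilde\theta_t\in\Theta$. Then $z_{t+1}=\Gamma(\tilde\theta_t)x_{t+1}$.
- Otherwise $t$ is a *fallback* period, and $z_{t+1}\in\mathcal Z$ is chosen by any nonanticipating rule.

The condition on $\zeta_t$ holds for ER-DD-SAA and for radii proportional to $t^{-1/2}(\log t)^a$. A *random decision* means an independent draw from a fixed distribution on $\mathcal Z$ with nonsingular covariance.

## 3. Theoretical Guarantees

Assumptions 2.1 and 2.2 are in force, and decisions follow Algorithm 2.3, except in Proposition 3.8.

### 3.1. Least Squares and Quiet Blocks

Define

$$S_t=\sum_{s\le t}x_sx_s^\top,\qquad M_t=\Big(\sum_{s\le t}z_sx_s^\top\Big)S_t^{-1},\qquad J_t=\sum_{s\le t}(z_s-M_tx_s)(z_s-M_tx_s)^\top.$$

Thus $M_t$ is the average past policy, and $J_t$ measures the information about $B^*$. For a nominal period $s$, put

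$$U_s=\Gamma(\tilde\theta_s)-M_s,\qquad P_s=S_s^{-1}+U_s^\top J_s^{-1}U_s,\qquad h_s=\operatorname{tr}P_s.$$

When a period is fixed, we drop the index $s$ and mark time $s+1$ by a superscript $+$. We write $x,w,y,\epsilon$ for the next observation and set $u=Ux$. Block inversion gives

$$V^{-1}w=\begin{pmatrix}S^{-1}x-M^\top J^{-1}u\\ J^{-1}u\end{pmatrix},\qquad w^\top V^{-1}\begin{pmatrix}I\\ \Gamma\end{pmatrix}=x^\top P.\tag{3.1}$$

The recursive least squares formulas are

$$M^+=M+ux^\top(S^+)^{-1},\quad J^+=J+\frac{uu^\top}{1+x^\top S^{-1}x},\quad \hat\theta^+=\hat\theta+\frac{(y-\hat\theta w)\,w^\top V^{-1}}{1+x^\top Px}.\tag{3.2}$$

In particular, $J\preceq J^+\preceq(1+Ch)J$. Let $a_0=\frac12\lambda_{\min}(\mathbb E\,x_tx_t^\top)$.

**Lemma 3.1.** For large $t$, with probability at least $1-t^{-3}$:

1. $S_t\succeq a_0tI$.
2. $\|(\hat\theta_s-\theta^*)V_s^{1/2}\|\le\log t$ for all $s\le4t$ with $V_s\succeq v_0I$.
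3. The sum of $h_s$ over nominal $s\le4t$ is at most $\log^2t$.

*Proof.* Part 1 follows from Hoeffding's inequality.

For part 2, let the $i$th error coordinate be $\nu$-sub-Gaussian. By [1, Theorem 1], with probability at least $1-p$, for all $s$,

$$\Big\|(V_s+v_0I)^{-1/2}\sum_{j\le s}w_j\epsilon_{j,i}\Big\|^2\le2\nu^2\log\frac{\det(I+V_s/v_0)^{1/2}}{p}.$$

Take $p=t^{-4}$ and use $V_s^{-1}\preceq2(V_s+v_0I)^{-1}$.

For part 3, put $b_s=w_{s+1}^\top V_s^{-1}w_{s+1}$ in nominal periods. These numbers are bounded and $1+b_s=\det V_{s+1}/\det V_s$, so their sum is at most $C\log t$. Since $\mathbb E[b_s\mid\mathcal F_s]\gtrsim h_s$, the process $\exp\sum(h_s/C-b_s)$ is a supermartingale for a suitable $C$. Markov's inequality completes the proof. ∎

Fix $\eta\in(0,1/4)$. Place $\lfloor t^\eta/2\rfloor$ disjoint blocks of $\lceil t^{1-\eta}\rceil$ consecutive periods in $[t,2t]$. For a block starting at $\tau$, let $\sigma$ be the first $s\ge\tau$ at which one of the following fails:

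- **(Q1)** $s$ is nominal and $\sum_{j=\tau}^sh_j\le t^{-\eta/2}$.
- **(Q2)** $S_s\succeq a_0tI$ and $\|(\hat\theta_s-\theta^*)V_s^{1/2}\|\le\log t$.
- **(Q3)** $\|\tilde\theta_s-\tilde\theta_\tau\|\le t^{-\eta/8}$.

Then $\sigma$ is a stopping time. The block is **quiet** if $\sigma$ lies beyond its end.

**Lemma 3.2.** For large $t$, the probability that $[t,2t]$ contains at most $\log^3t$ fallback periods and no quiet block is at most $2t^{-3}$.

*Proof.* Suppose that there are at most $\log^3t$ fallback periods and that the event of Lemma 3.1 holds. At most $\log^3t+t^{\eta/2}\log^2t$ blocks violate (Q1). So some block satisfies (Q1) and (Q2) throughout.

While these two conditions hold, (3.2) splits the increment of $\tilde\theta$ into two parts. One is a sub-Gaussian martingale difference with variance proxy $Ch_s$. The other has norm at most $Ch_s\log t+t^{-3/2+o(1)}$. By the maximal Azuma inequality, (Q3) is the first condition to fail within a given block with probability at most $C\exp(-t^{\eta/4}/C)$. Sum over the blocks. ∎

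### 3.2. Finite Sample Excitation Guarantee

We now show that a block is unlikely to be quiet if $J_\tau$ has a small eigenvalue. Fix a block with $\sigma>\tau$ and condition on $\mathcal F_\tau$. Below, $s$ is a period of the block with $s<\sigma$. The matrices $H$, $L$, and $\Lambda$ are evaluated at $\tilde\theta_s$, and expectations are conditional on $\mathcal F_s$.

*A norm adapted to the noise.* Let $\nu_1\ge\nu_2$ be the two largest eigenvalues of $\Lambda(\tilde\theta_\tau)^\top\Sigma\Lambda(\tilde\theta_\tau)$, and let $g$ be a unit eigenvector for $\nu_1$. The rank condition gives $\nu_1\asymp\nu_2\asymp1$. Put

$$Q=I-(1-\nu_2/\nu_1)gg^\top,\qquad\langle G,G'\rangle=\operatorname{tr}(GQG'^\top),\qquad|G|^2=\langle G,G\rangle.$$

At time $\tau$ the two largest eigenvalues of $\Omega=Q^{1/2}\Lambda^\top\Sigma\Lambda Q^{1/2}$ coincide. By (Q3), $\lambda_{\max}(\Omega)\le(\frac12+o(1))\operatorname{tr}\Omega$ at time $s$.

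Consider an increment $\Delta=G'x\,\epsilon^\top\Lambda$, with $G$ and $G'$ known at time $s$. Given $x$, the second moment of $\langle G,\Delta\rangle$ is at most $\lambda_{\max}(\Omega)|G|^2\|G'x\|^2$. That of $|\Delta|$ equals $\operatorname{tr}(\Omega)\|G'x\|^2$. Hence

$$\mathbb E\langle G,\Delta\rangle^2\le\big(\tfrac12+o(1)\big)\,|G|^2\,\mathbb E|\Delta|^2.\tag{3.3}$$

In words, at most about half of the noise is radial.

*Isolating the poorly explored directions.* The matrix $D=H^{-1}J^{-1}$ is positive and self-adjoint for the norm $\|G\|_H^2=\operatorname{tr}(G^\top HG)$. Let $\lambda$ be its largest eigenvalue at time $\tau$. Then

$$\lambda\asymp1/\lambda_{\min}(J_\tau),\qquad 1/t\lesssim\lambda\lesssim1.$$

By (Q1), (Q3), and the min-max principle, each eigenvalue of $D$ stays within a factor $1+o(1)$ of its value at $\tau$.

Let $K=\lceil40/\eta\rceil$. The intervals $(\lambda t^{-K\delta},\lambda t^{-\delta})$ with $\delta=K^{-2},\dots,K^{-d_z-1}$ are disjoint and exclude $\lambda$. There are $d_z$ of them, so one contains no eigenvalue of $D_\tau$. Fix its $\delta$ and the integer $n=2/(K\delta)$.

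*The potential.* Define

$$X=(D/\lambda)^nU,\qquad R=(t^{-1/2},\,J^{-1/2}U),\qquad F=\Big(|X|^2+\frac{t^{4\delta}}{\lambda^2}|R|^4\Big)^{1/2},$$

where $|R|^2=1/t+|J^{-1/2}U|^2\asymp h$. The power of $D$ suppresses the well explored directions. The second term of $F$ will absorb the noise that is not covered by (3.3).

To define $F$ also at time $\sigma$, replace $\Gamma$ and $H^{-1}$ by smooth compactly supported functions that agree with them near $\Theta$. Up to and including time $\sigma$,

$$t^{2\delta-1}\lesssim F=O(t^{2\delta}).\tag{3.4}$$

Put $\varrho=\lambda t^{-5\delta}+t^{2/K}\sqrt h$. Then $\varrho=o(1)$, $h\le\varrho^2$, and $h\lesssim\lambda F$. We also have

$$\|X\|\lesssim t^\delta\|DX\|/\lambda+t^{-2},\qquad\|J^{-1}U\|^2\lesssim\lambda\varrho F.\tag{3.5}$$

To see this, split $U=U_1+U_2$ along the eigenspaces of $D$ above and below the gap. The matrix $(D/\lambda)^n$ shrinks $U_2$ by a factor at most $2t^{-2}$, which gives the first bound. For the second, use $\|D^{1/2}U\|_H^2\le h$ and $\|U_1\|\lesssim t^{2/K}\|X\|$ to get

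$$\|DU_2\|_H^2\lesssim\lambda t^{-K\delta}h\lesssim\lambda\varrho F,\qquad\|DU_1\|_H^2\lesssim\lambda\|U_1\|\sqrt{\lambda h}\lesssim\lambda\varrho F.$$

A random quantity has *size* $O(a)$ if its conditional $L^p$ norm is $O(a)$ for each fixed $p$. It is **negligible** if it has size $O(\varrho)$ and conditional mean $O(\lambda\varrho+\varrho^2)$. Put

$$\Delta_X=-DXx\,\epsilon^\top\Lambda-(D/\lambda)^nH^{-1}L\epsilon\,x^\top P,\qquad\Delta_R=\big(0,\,-J^{-1/2}DUx\,\epsilon^\top\Lambda\big).$$

These are centered, with $L^2$ norms $\lesssim\lambda F$ and $\lesssim\lambda|R|$, respectively.

**Lemma 3.3.** There are negligible $N_1$ and $N_2$ such that

$$X^+=X+\Delta_X+FN_1,\qquad|R^+|=(1+O(h))\,\big|R+\Delta_R+|R|N_2\big|.$$

*Proof.* Let $v=V^{-1}w$. By (3.2) and (Q2),

$$\tilde\theta^+-\tilde\theta=(\epsilon+e)v^\top+(\zeta^+-\zeta),$$

where $e$ has size $O(\sqrt h\log t)=O(\varrho)$. Since $h\gtrsim1/t$, we have $\|\zeta^+-\zeta\|=O(h\varrho)$. By (3.1) and (3.5),

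$$\|v\|^2\lesssim t^{-2}+\|J^{-1}U\|^2\lesssim\min\{\lambda h,\ \lambda\varrho F\}.$$

Equations (2.1) and (3.1) give

$$\partial\Gamma[\epsilon v^\top]=-DUx\,\epsilon^\top\Lambda-H^{-1}L\epsilon\,x^\top P.\tag{3.6}$$

Regard $X$ as a function of $(\tilde\theta,J^{-1}/\lambda,M)$. Its first two derivatives are $O(1)$, and the last two arguments move by $O(h)$. The second-order Taylor remainder and the contribution of $\zeta^+-\zeta$ therefore have size $O(\lambda\varrho F)$. Four first-order terms remain.

*(i) The change in $\Gamma$.* By (3.6), the part due to $\epsilon$ is $\Delta_X$. The part due to $e$ has size $O(\lambda\varrho F)$.

*(ii) The change in $H^{-1}$.* This term is linear in $\epsilon+e$. Its coefficient does not depend on $\epsilon$ and is $O(\|v\|\|J^{-1}U\|/\lambda)=O(\varrho F)$. The part due to $\epsilon$ is centered, and the rest has size $O(\varrho^2F)$.

*(iii) The change in $M$.* This term is $-Xxx^\top(S^+)^{-1}=O(hF)$.

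*(iv) The change in $J^{-1}$.* This change is $-J^{-1}uu^\top J^{-1}$ times a number in $(0,1]$. It produces $n$ terms of the form $\lambda^{-n}D^{a+1}u\,u^\top J^{-1}D^bU$ with $a+b=n-1$. The function $\psi(r)=\|D^rU\|_H$ is log-convex. Interpolating each factor between $r=\frac12$ and $r=n$ bounds each term by a constant times

$$\lambda^{-n}\psi(a+1)\,\psi\big(\tfrac{b+1}2\big)^2\le\lambda^{-n}\psi(n)\,\psi\big(\tfrac12\big)^2\lesssim hF.$$

This proves the first identity.

For the second, replacing $J^+$ by $J$ changes $|R^+|$ by a factor $1+O(h)$. Expand $J^{-1/2}(U^+-U)$ and divide by $|R|\asymp\sqrt h$. The first term of (3.6) gives $\Delta_R/|R|$. The second gives a centered term of size $O(\sqrt{\lambda h})=O(\varrho)$. The terms due to $e$, to $\zeta^+-\zeta$, to $M^+-M$, and to the Taylor remainder have sizes $O(\lambda\varrho+\varrho^2)$, $O(\varrho^2)$, $O(1/t)$, and $O(\lambda\varrho+\varrho^2)$, respectively. All are negligible. ∎

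**Lemma 3.4.** There is $\alpha_0\in(0,1)$, independent of $\eta$, with the following property. Suppose that either $\alpha=\alpha_0$, or $\alpha\in(0,1)$ is arbitrary and $\lambda_{\min}(J_\tau)\ge\log t$. Then for large $t$,

$$\mathbb E\,(F^+)^\alpha\ge F^\alpha\exp\big(\lambda^2t^{-9\delta/2}-t^{\eta/4}h\big).$$

*Proof.* Put $\bar X=X/F$, $\bar R=R/|R|$, $\Delta_1=\Delta_X/F$, and $\Delta_2=\Delta_R/|R|$. Let $\omega_i^2=\mathbb E|\Delta_i|^2$ and $\kappa=1-|\bar X|^2$.

*Step 1: the two terms of $\Delta_X$ cannot cancel.* The $L^p$ norms of a bilinear function of $(x,\epsilon)$, for fixed $p\ge2$, are comparable to its operator norm. Let $G=(D/\lambda)^nH^{-1}L$. Since $L$ has full row rank, $\|G\|\asymp1$. Row $i$ of $-\Delta_X$ is

$$\big((DX)_ix\big)\,\epsilon^\top\Lambda+(G_i\epsilon)\,x^\top P.$$

Since $\operatorname{rank}\Lambda\ge2$, some unit vector $\epsilon'$ has $G_i\epsilon'=0$ and $\|\Lambda^\top\epsilon'\|\gtrsim1$. Evaluating there bounds $\|(DX)_i\|$ by a multiple of the operator norm. The triangle inequality then bounds the second term too. Hence

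$$F\omega_1\asymp\|DX\|+h.$$

Together with (3.5), this gives $\lambda t^{-2\delta}\lesssim\omega_1\lesssim\lambda$. Also $\omega_2\lesssim\lambda$.

*Step 2: the radial noise.* We claim that

$$\big(\mathbb E\langle\bar X,\Delta_1\rangle^2\big)^{1/2}\le\big(|\bar X|/\sqrt2+o(1)\big)\omega_1.\tag{3.7}$$

If $|X|\le t^{3\delta/2}h/\lambda$, then $|\bar X|=o(1)$, and Cauchy–Schwarz suffices. Otherwise (3.5) gives $\|DX\|\gtrsim t^{\delta/2}h$. The second term of $\Delta_X$ is then $o(1)$ times the first in $L^2$, and (3.3) applies.

By (3.3) again, $r^2:=\mathbb E\langle\bar R,\Delta_2\rangle^2\le(\frac12+o(1))\omega_2^2$.

*Step 3: the potential without the negligible terms.* Consider the convex function

$$\phi(\Delta)=\big(|\bar X+\Delta_1|^2+\kappa|\bar R+\Delta_2|^4\big)^{1/2},\qquad\phi(0)=1.$$

The polynomial $q=\phi^2-1$ has linear part $q_1=2\langle\bar X,\Delta_1\rangle+4\kappa\langle\bar R,\Delta_2\rangle$. Its quadratic part has mean

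$$\mu=\omega_1^2+\kappa(2\omega_2^2+4r^2)\ge\omega_1^2+(8-o(1))\kappa r^2.$$

By (3.7), Cauchy–Schwarz, and $|\bar X|^2+\kappa=1$,

$$(\mathbb Eq_1^2)^{1/2}\le\sqrt2\big(|\bar X|\omega_1+\sqrt\kappa\cdot\sqrt{8\kappa}\,r\big)+o(\omega_1)\le(\sqrt2+o(1))\sqrt\mu.$$

Moment comparison and $\omega_i\lesssim\lambda$ now give

$$|\mathbb Eq-\mu|\le C\lambda\mu,\qquad\mathbb Eq^2\le(2+o(1)+C\lambda)\mu,\qquad\mathbb E|q|^3\le C\lambda\mu.$$

Let $f_0=\phi(\Delta)-1=\sqrt{1+q}-1$. For $q\ge-1$, both $f_0-q/2+q^2/8$ and $f_0^2-q^2/4$ are at most $C|q|^3$ in absolute value. Therefore

$$\mathbb Ef_0\ge\big(\tfrac14-o(1)-C\lambda\big)\mu,\quad\mathbb Ef_0^2\le\big(\tfrac12+o(1)+C\lambda\big)\mu,\quad\mathbb E|f_0|^3\le C\lambda\mu.\tag{3.8}$$

We also need a bound when $\lambda$ is not small. The same calculation for $a\Delta$, with $0<a\le1$, replaces $(\lambda,\mu)$ by $(a\lambda,a^2\mu)$. Convexity gives $f_0\ge(\phi(a\Delta)-1)/a$. Taking $a$ to be a small constant shows that, in all cases,

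$$\mathbb Ef_0\gtrsim\mu.\tag{3.9}$$

*Step 4: conclusion.* Let $f=F^+/F-1$. By Lemma 3.3, $1+f=(1+O(h))\phi(\Delta+N)$, where $N=(N_1,N_2)$. The function $\phi$ is uniformly smooth near $0$, and its subgradients grow at most linearly. Hence

$$\phi(\Delta+N)-\phi(\Delta)=\partial\phi(0)[N]+O\big(|N|(|\Delta|+|N|)\big).$$

So $f-f_0$ is negligible, and (3.8) and (3.9) hold for $f$ with additive error

$$O(\lambda\varrho+\varrho^2)=O\big(\lambda^2t^{-5\delta}+t^{4/K+5\delta}h\big).\tag{3.10}$$

For $f\ge-1$ and $\alpha\in(0,1)$,

$$(1+f)^\alpha\ge1+\alpha f-(1-\alpha)f^2,\qquad(1+f)^\alpha\ge1+\alpha f-\tfrac{\alpha(1-\alpha)}2f^2-C|f|^3.$$

The first follows from $(1+f)^{1-\alpha}\le1+(1-\alpha)f$, and the second from Taylor's theorem.

If $\alpha=\alpha_0$ is close enough to $1$, the first inequality and (3.9) give an expected gain $\gtrsim\mu$, up to the error (3.10). The constants that determine $\alpha_0$ do not involve $\eta$. If $\lambda_{\min}(J_\tau)\ge\log t$, then $\lambda=o(1)$, and the second inequality gives a gain of at least $(\alpha^2/4-o(1))\mu$, up to the same error.

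Finally, $\mu\gtrsim\lambda^2t^{-4\delta}$, $4/K+5\delta<\eta/4$, and $t^{\eta/4}h=o(1)$. The claim follows. ∎

**Lemma 3.5.** Let $\alpha$ be as in Lemma 3.4. Suppose that $\lambda_{\min}(J_\tau)\le t^\beta$, where $2\beta+\alpha+2\eta\le1$. For large $t$, the block is quiet with conditional probability at most $\exp(-t^{\eta/3})$.

*Proof.* Divide the block into trials of length $\ell=\lceil\lambda^{-2}t^{5\delta}\rceil$. There are at least $t^{\alpha+\eta/2}$ complete trials. Consider one that starts at $s<\sigma$. By Lemma 3.4, the process

$$F_{j\wedge\sigma}^\alpha\exp\Big(-\sum_{s\le i<j\wedge\sigma}\big(\lambda^2t^{-9\delta/2}-t^{\eta/4}h_i\big)\Big),\qquad s\le j\le s+\ell,$$

is a submartingale. Conditions (Q1) and (3.4) then give

$$1\le O(t^\alpha)\Big(\mathbb P\{\sigma\le s+\ell\mid\mathcal F_s\}+e^{-t^{\delta/2}}\Big).$$

Each trial thus reaches $\sigma$ with conditional probability at least $t^{-\alpha}/O(1)$. Multiply the complementary probabilities over the trials. ∎

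**Theorem 3.6 (Finite sample excitation guarantee).** Suppose Assumptions 2.1 and 2.2 hold, and let $\gamma>0$. There is $t_1$ such that, for all $t\ge t_1$, Algorithm 2.3 satisfies

$$\mathbb P\Big\{[t,4t]\text{ has at most }\log^3t\text{ fallback periods, and }\lambda_{\min}(V_{4t})<t^{1/2-\gamma}\Big\}\le t^{-2}.$$

The threshold $t_1$ does not depend on $\theta^*$, $t_0$, or the fallback rule.

*Proof.* Work on the event that there are at most $\log^3t$ fallback periods. Apply Lemmas 3.2 and 3.5 on $[t,2t]$ with $\alpha=\alpha_0$ and $\beta=\eta=(1-\alpha_0)/4$. Outside an event of probability $O(t^{-3})$, some block is quiet, and no block with $\lambda_{\min}(J_\tau)\le t^\beta$ is quiet. Since $J_s$ is nondecreasing,

$$\lambda_{\min}(J_{2t})>t^{(1-\alpha_0)/4}\ge\log(2t).$$

Every $\alpha\in(0,1)$ is therefore available on $[2t,4t]$. Repeat the argument there with $\alpha=\eta<\min\{\gamma/2,1/4\}$ and $\beta=\frac12-2\eta$. This gives $\lambda_{\min}(J_{4t})>t^{1/2-2\eta}$ outside another event of probability $O(t^{-3})$.

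The existence of a quiet block implies that $S_{4t}\succeq a_0tI$, so $M_{4t}$ is bounded. Block inversion gives $\|V_{4t}^{-1}\|\lesssim1/t+\|J_{4t}^{-1}\|$, which proves the theorem. ∎

### 3.3. Asymptotic Results

**Theorem 3.7 (Consistency and regret).** Suppose Assumptions 2.1 and 2.2 hold, $\theta^*$ is interior to $\Theta$, and decisions follow Algorithm 2.3.

**(a)** If every fallback decision is random, then almost surely there are finitely many fallback periods, and

$$\|\hat\theta_t-\theta^*\|\le t^{-1/4+o(1)},\qquad\mathrm{Reg}_T\le T^{1/2+o(1)}.\tag{3.11}$$

Moreover, $\mathbb E\,\mathrm{Reg}_T\le T^{1/2+o(1)}$.

**(b)** Let the first $t_0$ decisions be random and the later fallback rule be arbitrary. With probability $1-O(1/t_0)$, every period $t\ge t_0$ is nominal and (3.11) holds.

*Proof.* (a) The vectors $w$ generated in successive fallback periods can be embedded in an i.i.d. sequence with nonsingular second moment. Let $m=\lceil\log^{5/2}t\rceil$. By Hoeffding's inequality, the first $m$ of them have Gram matrix $\succeq mI/C$ with probability at least $1-t^{-2}$.

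Once these $m$ periods have occurred, Lemma 3.1(2) gives $\|\hat\theta_s-\theta^*\|\lesssim\log^{-1/4}t$ for $s\in[t,4t]$. Such $s$ are nominal when $t$ is large. So $[t,4t]$ has at most $m\le\log^3t$ fallback periods with probability $1-O(t^{-2})$.

Fix $\gamma\in(0,1/4)$, and apply Theorem 3.6 with $t=\lfloor s/4\rfloor$ together with Lemma 3.1(2). With probability $1-O(s^{-2})$,

$$\|\hat\theta_s-\theta^*\|^2\lesssim s^{-1/2+\gamma}\log^2s.$$

On this event $s$ is nominal. Since $\|\zeta_s\|\le s^{-1/2+o(1)}$ and $\Gamma$ is smooth, the next decision has regret $O(s^{-1/2+2\gamma})$. The regret of any single decision is bounded. The Borel–Cantelli lemma and summation over $s$ give all the claims, because $\gamma$ is arbitrary.

(b) With probability $1-O(1/t_0)$, three things hold: $V_{t_0}\succeq t_0I/C$; the event of Lemma 3.1 occurs for every $t\ge t_0$; and the event of Theorem 3.6 with $\gamma=1/4$ occurs for no $t\ge t_0$.

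Suppose $s$ is the first fallback period with $s\ge t_0$. If $s\le4t_0$, then $\lambda_{\min}(V_s)\gtrsim s$. Otherwise take $t=\lfloor(s-1)/4\rfloor\ge t_0$. All periods in $[t,4t]$ are nominal, so $\lambda_{\min}(V_s)\ge t^{1/4}$. In both cases $\|\hat\theta_s-\theta^*\|\lesssim s^{-1/8}\log s$. For large $t_0$ this makes $s$ nominal, a contradiction.

On the event that no later fallback occurs, (3.11) follows almost surely from Theorem 3.6 as in part (a). ∎

In particular, the regression becomes accurate uniformly over $\mathcal X\times\mathcal Z$. The next proposition shows that the regret exponent cannot be improved. It adapts the information-versus-regret argument of [9] to an almost sure statement.

**Proposition 3.8.** Suppose Assumption 2.1 holds with Gaussian errors. For every nonanticipating policy and Lebesgue-almost every regular $\theta^*$, almost surely $\mathrm{Reg}_T\ge T^{1/2-o(1)}$.

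*Proof.* Give $\theta^*$ independent $N(0,\Sigma)$ columns. In this proof, form $M_T$ and $J_T$ from the blocks of $V_T+I$, so that $J_T\succeq I$. Under the posterior, $\Pi=A^*+B^*M_T$ and $B^*$ are independent Gaussian matrices, and $B^*$ has covariance $\Sigma\otimes J_T^{-1}$.

Write $K_1x$ and $K_2x$ for $\nabla_zc$ and $\nabla_yc$ at $(x,M_Tx,\Pi x)$. Given the data and $\Pi$, some entry of $K_1+B^{*\top}K_2$ is Gaussian with variance $\gtrsim\|K_2\|^2/\operatorname{tr}J_T$. Fix $\eta>0$. The Gaussian density bound and the Borel–Cantelli lemma show that, almost surely, for all large $T=2^j$,

$$\|K_1+B^{*\top}K_2\|\ge T^{-\eta}\|K_2\|(\operatorname{tr}J_T)^{-1/2}.$$

Now let $\theta^*$ be regular, allow constants to depend on it, and put $E_T=M_T-\Gamma(\theta^*)$. Then $K_1+B^{*\top}K_2=H(\theta^*)E_T$ and $K_2=\Lambda(\theta^*)+O(\|E_T\|)$. Since $\Lambda(\theta^*)\ne0$, we get $\|E_T\|\gtrsim T^{-\eta}(\operatorname{tr}J_T)^{-1/2}$. Orthogonality of least squares residuals gives, for large $T=2^j$,

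$$1+\mathrm{Reg}_T\gtrsim\operatorname{tr}J_T+T\|E_T\|^2\gtrsim T^{1/2-\eta}.$$

Monotonicity extends this to all large $T$. The prior is equivalent to Lebesgue measure, so Fubini's theorem completes the proof. ∎

## 4. Application to Multi-Product Pricing

Let $z$ be a vector of prices, $y$ the demands, and $p_0$ the unit costs, so that $c=-(z-p_0)^\top y$. Then

$$H=-(B+B^\top),\qquad L=-I,\qquad\Lambda=-H^{-1}(A+Bp_0e_1^\top).$$

Here $-\Lambda x$ is the vector of optimal markups. The rank condition says that this vector does not stay on one line through the origin as $x$ varies.

**Corollary 4.1.** Consider linear demand under Assumption 2.1, with $B^*+B^{*\top}\prec0$ and $\operatorname{rank}(A^*+B^*p_0e_1^\top)\ge2$. Then $\theta^*$ is regular. For every $\Theta$ that satisfies Assumption 2.2 and has $\theta^*$ in its interior, Theorem 3.7 applies to ER-DD-SAA. It also applies to ER-D³RO with a linear penalty and radius proportional to $t^{-1/2}(\log t)^a$.

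With at least two products and one nonconstant covariate, the rank condition excludes only a null set of parameters. The penalty is linear for the $\ell_\infty$ transport norm if all markups are nonnegative on $\Theta\times\mathcal X$. It is linear for the $\ell_1$ norm used in [18] if, in addition, one product always has the largest markup.

These guarantees hold although self-confirming models lie arbitrarily close to the truth. Take $p_0=0$ and any $B$ near $B^*$, and set

$$\Gamma=-(B^*+B^\top)^{-1}A^*,\qquad A=A^*+(B^*-B)\Gamma.$$

The model $(A,B)$ recommends the policy $\Gamma$ and predicts mean demand exactly under it. This policy is suboptimal unless $(B-B^*)^\top\Gamma(\theta^*)=0$.

The following example, in the spirit of [6, 11], shows that Theorem 3.6 fails in rank one.

**Example 4.2.** Take one product, $x\equiv1$, $p_0=0$, and demand $3-z+\epsilon$, where $\epsilon=\pm1$ with equal probability. Start with prices $1$ and $2$. With probability $1/2$, the second demand is $0$. The fitted demand is then $\bar y\,(2-z)$, where $\bar y\in[1,3]$ is the average demand seen at price $1$. Every later price equals $1$, while the optimum is $3/2$. If $t_0=2$, $v_0=1/10$, and $\Theta$ contains these fits, every period from $2$ on is nominal. Nevertheless, $\lambda_{\min}(V_t)$ stays bounded and the regret is linear.

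## 5. Conclusion and Future Work

For regular linear-quadratic models, residuals-based optimization retrained on its own decisions attains the optimal regret exponent with only finitely many experiments. The mechanism is inequality (3.3): when the marginal cost of the uncertainty spans a plane, the refitting noise is not radial enough to hold the policy at its historical average.

Several questions remain. Our bounds lose a factor $T^{o(1)}$, and the threshold in Theorem 3.6 is not explicit. The proof uses a Hessian that does not depend on the covariates, so it does not cover two-stage recourse costs or active constraints. Nonlinear robust penalties, larger radii, and nonparametric regressions also remain open.
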